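# Proportionality and the Indivisibility Ratio When Agents Disagree on What Is Divisible

Claude

*Autonomous unpublished manuscript*

## Abstract

The indivisibility ratio $\alpha_i$ of an agent is the part of her total utility that comes from indivisible goods. When $n$ additive agents agree on which goods are divisible, each can be given her proportional share up to an $\alpha_i$-fraction of one indivisible good (PROP$\alpha$). We ask what the ratio guarantees when every agent has her own set of divisible goods, so that possibly no good is divisible for everyone.

We show that a PROP$\frac{2n}{n-1}\alpha$ allocation always exists and can be found in polynomial time. The best coefficient of $\alpha$ is at least $1$, and it equals $1$ for two agents. When the indivisible goods are sufficiently small, any coefficient above $\frac n{n-1}$ suffices.

For sufficiently small indivisible goods we also determine the optimal fraction in terms of the largest ratio $\alpha<1$. Except possibly at its jumps, it is the step function $\frac1n\min\{\lfloor\frac{\alpha}{1-\alpha}\rfloor,n-1\}$. In particular, $\alpha=\frac12$ is the threshold for exact proportionality with such goods.

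## 1 Introduction

Divisible goods make fair division easier, because they can compensate the agents who miss out on indivisible ones. Li et al. [2024] turned this observation into a fairness notion. Normalize each agent's total utility to $1$, and let her *indivisibility ratio* $\alpha_i$ be her utility for the indivisible goods. An allocation is PROP$\alpha$ if every agent $i$ would reach $1/n$ after adding an $\alpha_i$-fraction of one indivisible good that she does not hold. They proved that such allocations always exist, and that maximizing Nash welfare produces one.

In their model the ratio is personal, but the set of divisible goods is common to all agents. In practice this set may be personal too. A time slot in a lecture hall is indivisible for an examiner and divisible for a student club. Bei et al. [2023] introduced *subjective divisibility* to model such situations: an agent gets no utility from a proper fraction of a good that she regards as indivisible.

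The indivisibility ratio makes sense in this model without change, which leads to our question.

> *Does a small indivisibility ratio still earn an agent a fairer share, if the others may be unable to use fractions of the goods that she can divide?*

There is reason for doubt, since a good can be usefully shared only if two agents can divide it. Nor can we declare a good indivisible whenever somebody regards it so, because this may raise every ratio from $1/n$ to $1$.

**Example.** Nash welfare does not answer the question either. In Table 1, agent 1 can divide every good and agent 2 can divide none. If agent 2 receives one good, the product of the utilities is at most $7/30$. The maximum is $4/15$, attained only by giving her $g_2$ and $g_3$. Agent 1 then has utility $0.4$, although her ratio of zero entitles her to $0.5$. Giving agent 2 only $g_3$ would be PROP$\alpha$.

| | $g_1$ | $g_2$ | $g_3$ | divisible goods | $\alpha_i$ |
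|---|---|---|---|---|---|
| $u_1$ | $0.4$ | $0.3$ | $0.3$ | all | $0$ |
| $u_2$ | $1/3$ | $1/3$ | $1/3$ | none | $1$ |

*Table 1: Maximum Nash welfare violates PROP$C\alpha$ for every constant $C$.*

### 1.1 Main Results

In Section 3, we show that disagreement about divisibility costs only a constant factor. A PROP$\frac{2n}{n-1}\alpha$ allocation can always be found in polynomial time. The algorithm serves one agent at a time and turns her surplus into an auxiliary good that all remaining agents can divide.

For every $n\ge2$, no coefficient below $1$ can be guaranteed, and for two agents PROP$\alpha$ allocations always exist. For $n\geq3$ and goods of arbitrary size, we do not determine the best coefficient within $[1,\frac{2n}{n-1}]$.

In Section 4, we consider instances in which each agent's indivisible goods are individually small. If these goods are small enough, any coefficient above $\frac n{n-1}$ can be guaranteed, which is asymptotically tight. In terms of the largest ratio we obtain the exact values in Table 2.

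| largest ratio | $[0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $\cdots$ | $(\frac{n-1}n,1]$ |
|---|---|---|---|---|---|
| optimal fraction of one good | $0$ | $\frac1n$ | $\frac2n$ | $\cdots$ | $\frac{n-1}n$ |

*Table 2: The optimal relaxation of proportionality for sufficiently small indivisible goods.*

In particular, an exactly proportional allocation exists if all ratios are at most $\frac12-\varepsilon$ and no agent values one of her indivisible goods above $c\,\varepsilon/(n\log n)$, where $c>0$ is an absolute constant. The number $\frac12$ cannot be increased. For fixed $\varepsilon<\frac12$, the size bound is optimal up to a factor $O(\log n)$.

The steps in Table 2 are caused by disagreement alone. If the agents agree on divisibility, the optimal fraction for small goods is $0$ at every $\alpha<1$, because the divisible goods can serve as the subsidy of Brustle et al. [2020].

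### 1.2 Related Work

Proportionality up to one good is due to Conitzer et al. [2017]. Bei et al. [2021a] initiated the study of mixed goods with a common notion of divisibility. Li et al. [2024] introduced the indivisibility ratio in that setting and placed the best coefficient for proportionality between $\frac{n-1}n$ and $1$.

Work on subjective divisibility has concentrated on maximin shares and envy. Bei et al. [2023] showed that half of the maximin share can be guaranteed and that more than two thirds cannot. Bei et al. [2026] improved on one half, and Feige [2026] obtained three fifths. Bei et al. [2023] also studied relaxations of envy-freeness together with non-wastefulness. We know of no earlier guarantee in this model that depends on the indivisibility ratio.

Our proofs borrow several ideas. Assigning goods to their highest bidders is familiar from Babaioff et al. [2021] and Li et al. [2022]. The discount $v\mapsto v/(1+v)$ occurs in the Nash welfare analysis of Li et al. [2024]. Section 4 rounds a market equilibrium, as Barman and Krishnamurthy [2019] do, using the floating-variable method of Beck and Fiala [1981]. It also relies on the principle that differing valuations create a surplus over the proportional share [Dubins and Spanier, 1961].

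## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a finite set $G$ of goods. Agent $i$ has values $u_i(g)\ge0$ with $u_i(G)=1$. A function on goods is always extended to sets by summation. Agent $i$ regards the goods in $M_i\subseteq G$ as indivisible and those in $D_i=G\setminus M_i$ as divisible.

An *allocation* $x$ gives a fraction $x_{ig}\ge0$ of good $g$ to agent $i$, with $\sum_ix_{ig}=1$. Her utility is
$$u_i(x_i)=\sum_{g\in D_i}x_{ig}\,u_i(g)+\sum_{g\in M_i}\lfloor x_{ig}\rfloor\,u_i(g).$$
We use the same rule when the values $u_i(g)$ are rescaled or modified.

**Definition 2.1 (Indivisibility Ratio).** The *indivisibility ratio* of agent $i$ is $\alpha_i=u_i(M_i)$.

**Definition 2.2 (PROP$f(\alpha)$).** Let $w_i(x)=\max\{u_i(g):g\in M_i,\ x_{ig}<1\}$, with $\max\emptyset=0$. An allocation $x$ is *PROP$f(\alpha)$* if
$$u_i(x_i)+f(\alpha_i)\,w_i(x)\ge 1/n\qquad\text{for all }i\in N.$$
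For a constant $f$ we write PROP$f$. The case $f=0$ is proportionality (PROP).

When all the sets $M_i$ coincide, these are the definitions of Li et al. [2024]. Their heterogeneous cake can be treated as one good that everybody can divide. At the end it is cut by a weighted proportional division, as in Bei et al. [2021b].

**Definition 2.3 (Small Goods).** An instance is *$\delta$-small* if $u_i(g)\le\delta$ for all $i\in N$ and $g\in M_i$. Values on $D_i$ are unrestricted.

An allocation is *Pareto optimal* (PO) if no allocation is at least as good for everyone and better for someone. Utilities are upper semicontinuous on the compact set of allocations. Hence, among the allocations that meet given lower bounds on the utilities, one maximizes the total utility, and it is PO. So any attainable lower bounds that do not depend on the allocation are compatible with PO.

We will need a bound that ignores the ratios. Its proof adapts the moving knife of Suksompong [2019].

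**Lemma 2.4.** A PROP$\frac{n-1}n$ allocation always exists.

*Proof.* We show by induction that $k$ agents with arbitrary totals $V_i=u_i(G)$ can be given $u_i(x_i)\ge V_i/k-\frac{k-1}kw_i(x)$. This is clear for $k=1$.

For $k\ge2$, place the goods on a line. Take the shortest prefix that satisfies this inequality for some agent, and give it to her. It exists by right-continuity. If a good is cut, its remainder becomes a new good, worthless to the agents who cannot divide it. Apply the induction hypothesis to the rest, and let $x$ be the resulting allocation.

Consider a remaining agent $i$. If the prefix is empty or its last good lies in $D_i$, she has lost at most $V_i/k$. If its last good $g$ lies in $M_i$, the goods before $g$ are worth less than $V_i/k-\frac{k-1}ku_i(g)$ to her, and $u_i(g)\le w_i(x)$. In both cases she has lost at most $(V_i+w_i(x))/k$. Hence
$$u_i(x_i)\ge\frac{V_i}k-\Big(\frac1{k(k-1)}+\frac{k-2}{k-1}\Big)w_i(x)=\frac{V_i}k-\frac{k-1}kw_i(x).\qquad\square$$

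## 3 Proportionality up to a Multiple of the Ratio

In this section the goods may have any size. Our main result is the following.

**Theorem 3.1.** For every instance, each of the following can be found in polynomial time:

(a) an allocation with $u_i(x_i)\ge\frac1n-2\sum_{g\in M_i}u_i(g)^2$ for all $i\in N$;

(b) a PROP$\frac{2n}{n-1}\alpha$ allocation.

The loss in (a) is at most $2\alpha_i\max_{g\in M_i}u_i(g)$. The bound in (a) does not depend on the allocation, so some PO allocation also meets it. In (b), the extra factor $\frac n{n-1}$ lets us use only goods that the agent does not hold.

### 3.1 The Algorithm

The algorithm works with rescaled values $v_i(g)\geq 0$ and gives every agent value at least $1$. Let $h(v)=v/(1+v)$. This function is increasing, and $h(h(v))=v/(1+2v)$. Define the *bid* $\beta_i$ and the *weight* $\phi_i$ by
$$\beta_i(g)=\phi_i(g)=v_i(g)\quad\text{for }g\in D_i,$$
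$$\beta_i(g)=h(v_i(g)),\quad\phi_i(g)=h(\beta_i(g))\quad\text{for }g\in M_i.$$
Thus $\phi_i\le\beta_i\le v_i$.

In each round one agent $j$ takes a set $T$ of goods that she has won. Different agents may be able to use her surplus only through different goods of $T$. We therefore postpone the decision of where to cut, and let an auxiliary good $g^*$ stand for the surplus.

**Algorithm 1.**

*Input:* $k$ agents and goods $G$, with $\phi_i(G)\ge k$ for each agent $i$.

1. If $k=1$, give all goods to the only agent and stop.
2. Let each good be won by one of its highest bidders. Choose an agent $j$ whose won goods have $v_j$-value at least $1$. Let $T$ be an inclusion-minimal subset of them with $v_j(T)\ge1$.
3. Create a good $g^*$ that every agent $i\ne j$ can divide, with $v_i(g^*)=\max\{0,\phi_i(T)-1\}$.
4. Recursively allocate $(G\setminus T)\cup\{g^*\}$ to the agents other than $j$. Let $y_i$ be the fraction of $g^*$ that agent $i$ receives.
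5. For each $i\neq j$ with $v_i(g^*)>0$, choose a good $g_i\in T\cap D_i\cap D_j$. Give $i$ the fraction $y_i\,v_i(g^*)/v_i(g_i)$ of $g_i$.
6. Delete $g^*$ and give what is left of $T$ to $j$.

### 3.2 Analysis

**Lemma 3.2.** Algorithm 1 is well defined, runs in polynomial time, and gives $v_i(x_i)\ge1$ to each of the $k$ agents.

*Proof.* We use induction on $k$. The case $k=1$ follows from $v_i\ge\phi_i$.

Let $k\ge2$. The winning bids sum to at least $\phi_i(G)\ge k$. So the winning bids of some agent $j$ sum to at least $1$, and Step 2 can be carried out. Put $\sigma=v_j(T)-1\geq 0$. By minimality, $v_j(g)>\sigma$ for all $g\in T$. Moreover, $\phi_i\le\beta_i\le\beta_j\le v_j$ on $T$ for every agent $i$. Fix $i\ne j$.

*Case 1: $T\cap D_i\cap D_j=\emptyset$.* Let $g\in T$. If $g\in M_j$, then $\phi_i(g)\le\beta_j(g)=h(v_j(g))$. Otherwise $g\in M_i$, and $\phi_i(g)=h(\beta_i(g))\le h(v_j(g))$. Therefore
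$$\phi_i(T)\le\sum_{g\in T}\frac{v_j(g)}{1+v_j(g)}\le\frac{v_j(T)}{1+\sigma}=1,$$
and $v_i(g^*)=0$.

*Case 2: $T\cap D_i\cap D_j\neq\emptyset$.* For any $g$ in this set,
$$\phi_i(T)-\frac{\sigma}{v_j(g)}v_i(g)=\phi_i(T\setminus\{g\})+\Big(1-\frac\sigma{v_j(g)}\Big)\phi_i(g)\le v_j(T)-\sigma=1.$$

Consequently, whenever $v_i(g^*)>0$, a good $g_i$ as in Step 5 exists, $v_i(g_i)>0$, and
$$\frac{v_i(g^*)}{v_i(g_i)}\le\frac\sigma{v_j(g_i)}<1.\tag{1}$$

By Step 3, the goods in the recursive call have weight at least $k-1$ for every remaining agent. So each of these agents receives value at least $1$ there. Step 5 replaces her part of $g^*$ by a piece of equal value.

Since $\sum_iy_i=1$, inequality (1) shows that no good is over-allocated. It also shows that the removed pieces are worth at most $\sum_iy_i\sigma=\sigma$ to $j$. They all come from $D_j$, so $j$ keeps value at least $1$.

There are $k-1$ rounds. The values of the auxiliary goods arise from the original weights by additions and subtractions. Each execution of Step 5 multiplies the common denominator of the allocation by at most $k$ numbers of polynomial length. Hence the running time is polynomial. $\square$

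*Proof of Theorem 3.1.* In both parts we define a target $s_i$ for each agent and run Algorithm 1 on the agents with $s_i>0$. If there are none, we take any allocation.

(a) Let $s_i=\frac1n-2\sum_{g\in M_i}u_i(g)^2$, and put $v_i=u_i/s_i$ if $s_i>0$. Jensen's inequality with probabilities $u_i(g)$ gives
$$\phi_i(G)=\sum_{g}\frac{u_i(g)}{s_i+2u_i(g)\mathbf 1[g\in M_i]}\ge\frac1{s_i+2\sum_{g\in M_i}u_i(g)^2}=n.$$
Lemma 3.2 now yields $u_i(x_i)\ge s_i$.

(b) Let $\kappa=\frac{2n}{n-1}$ and fix an agent $i$. Put $\xi(g)=1$ on $D_i$ and $\xi(g)=1/(1+\kappa u_i(g))$ on $M_i$. Define
$$u_i'(g)=\xi(g)u_i(g),\qquad\bar\xi=u'_i(G),\qquad s_i=\tfrac1n-(1-\bar\xi).$$
If $s_i>0$, let $v_i=u_i'/s_i$. On $M_i$ we have $2u_i'(g)=\frac{n-1}n(1-\xi(g))$. Hence $\phi_i(g)=u_i(g)\psi(\xi(g))$ for all $g\in G$, where
$$\psi(z)=\frac z{s_i+\frac{n-1}n(1-z)}.$$
The function $\psi$ is convex on $[0,1]$, and its denominator at $\bar\xi$ equals $\bar\xi/n$. So $\phi_i(G)\ge\psi(\bar\xi)=n$.

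Lemma 3.2 gives $u_i'(x_i)\ge s_i$, and this holds trivially when $s_i\le0$. Since $1-\bar\xi=\sum_{g\in M_i}(1-\xi(g))u_i(g)$, we obtain
$$u_i(x_i)\ge s_i+\sum_{g\in M_i:\,x_{ig}=1}(1-\xi(g))u_i(g)=\frac1n-\sum_{g\in M_i:\,x_{ig}<1}(1-\xi(g))u_i(g).$$
In the last sum, $1-\xi(g)\le\kappa u_i(g)\le\kappa w_i(x)$. The sum is therefore at most $\kappa\alpha_iw_i(x)$. $\square$

### 3.3 Two Agents

With two agents, the guarantee of Li et al. [2024] holds unchanged.

**Theorem 3.3.** For $n=2$, a PROP$\alpha$ allocation always exists.

*Proof.* We may assume that no allocation is PROP. Let $D=D_1\cap D_2$. Consider any split of the goods into two bundles in which only goods of $D$ are cut. Each agent's values for the two bundles sum to $1$. Since neither assignment of the bundles is PROP, one bundle is worth more than $\frac12$ to both agents. Call that bundle *heavy*.

For $\tau\in[0,1]$, let the first bundle consist of $M_1$ and a $\tau$-fraction of each good in $D$. The second consists of $M_2\setminus M_1$ and the rest of $D$. By continuity, the same side is heavy for all $\tau$. Taking $\tau=0$ or $\tau=1$ shows that $M_1$ or $M_2$ is heavy. By symmetry assume that $M_1$ is heavy, so that $\alpha_1>\frac12$.

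Let $T$ be a minimal heavy subset of $M_1$, and let $g\in T$. Neither $T\setminus\{g\}$ nor $G\setminus T$ is heavy, and their values to agent 1 sum to $1-u_1(g)$. Give her the better of the two. It omits $g$ and is worth at least $\frac12-\frac12u_1(g)\ge\frac12-\alpha_1u_1(g)$. Agent 2 receives the complement, which is heavy. $\square$

### 3.4 Impossibility Result

One family of instances gives the lower bounds for both the coefficient and Table 2. Its smallest member is essentially the three-good example of Bei et al. [2023].

**Theorem 3.4.** Let $2\le t\le n$, $\alpha>1-\frac1t$ and $\delta>0$. There is a $\delta$-small instance with all ratios at most $\alpha$ that has no PROP$f$ allocation for any $f<\frac{t-1}n$. In particular, for any $C<1$, a PROP$C\alpha$ allocation need not exist, however small the goods are.

*Proof.* Let $q$ be a large integer. Take $m=qn+t-1$ goods, each worth $1/m$ to everyone. Partition them into classes $G_1,\dots,G_t$ of size at least $\lfloor m/t\rfloor$. Partition the agents into $t$ nonempty groups, and let $D_i=G_k$ for the agents of group $k$. Every ratio is at most $1-\frac1t+\frac1m$, so the assumptions on ratios and sizes hold for large $q$.

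In any allocation, a good yields utility to at most one group. Indeed, either one agent holds all of it, or it is useful only to the group that can divide it. If everybody had utility above $q/m$, then a group of $s$ agents would use at least $sq+1$ goods. This would require $qn+t>m$ goods in total. So some agent has utility at most
$$\frac qm=\frac1n-\frac{t-1}n\cdot\frac1m .$$

For the last statement, take $t=n$ and choose $\alpha>\frac{n-1}{n}$ with $C\alpha<\frac{n-1}n$. $\square$

## 4 The Optimal Fraction for Small Goods

We now show that the instances of Theorem 3.4 are the worst ones when the indivisible goods are small. Let $\lambda=\lceil\log_2n\rceil+1$ and
$$\delta(n,t,\varepsilon)=\frac{\varepsilon}{400\,n\,t\,(t+8\lambda)}.$$

**Theorem 4.1.** Let $t\in\{1,\dots,n-1\}$ and $\varepsilon>0$. Every $\delta(n,t,\varepsilon)$-small instance in which all ratios are at most $\frac t{t+1}-\varepsilon$ has an allocation that is PROP$\frac{t-1}n$ and PO.

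**Theorem 4.2.** For every $n\geq2$ and $C>\frac n{n-1}$, there is $\delta>0$ such that every $\delta$-small instance with $n$ agents has a PROP$C\alpha$ allocation.

Let $f_n(\alpha)$ be the infimum of the numbers $f\ge0$ with the following property: for some $\delta>0$, every $\delta$-small instance with $n$ agents and all ratios at most $\alpha$ has a PROP$f$ allocation. Theorem 4.1 and Lemma 2.4 bound $f_n$ from above, and Theorem 3.4 bounds it from below. The bounds agree away from the jumps.

**Corollary 4.3.** We have $f_n(1)=\frac{n-1}n$. For every $\alpha\in[0,1)$ other than $\frac12,\frac23,\dots,\frac{n-1}n$,
$$f_n(\alpha)=\frac1n\min\Big\{\Big\lfloor\frac\alpha{1-\alpha}\Big\rfloor,\ n-1\Big\}.$$

For $t=1$, Theorem 4.1 gives exact proportionality. Its size bound cannot be raised to $2/n$ for large $n$. With identical values, a single good of value $2/n$ that nobody can divide already rules out PROP, as in an example of Li et al. [2024].

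To prove the two theorems, we round a market equilibrium and repair the rounding errors by transfers along a tree on the agents. A transfer may lose value, and the agents' surpluses may be much smaller than any single good. However, an agent's surplus in equilibrium measures how far her values are from the prices. We arrange the transfers so that her loss from this difference is only a fraction of that same surplus.

### 4.1 Prices and Edges

Fix an integer $t\ge1$, a number $\varepsilon\in(0,1)$ and a $\delta(n,t,\varepsilon)$-small instance. Set aside the goods that nobody values. Put
$$v_i=nu_i,\qquad B=\frac\varepsilon{400t},\qquad\mu=\frac B{t+8\lambda},\qquad L=\frac{12}\varepsilon.$$
The proportional share is now $1$. We have $v_i(g)\le\mu$ on $M_i$, and $2\mu\le B$.

Let $\omega_i$ be the largest number such that the goods $g\in M_i$ with $v_i(g)\ge\omega_i$ have total value at least $1$. Set $\omega_i=0$ if $v_i(M_i)<1$. Then $\omega_i\le\mu$, and the goods of $M_i$ worth more than $\omega_i$ have total value less than $1$. In every allocation, $v_i(x_i)\ge1$ or $nw_i(x)\ge\omega_i$. Hence, for $f\ge0$,
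$$v_i(x_i)\ge1-f\omega_i\quad\Longrightarrow\quad u_i(x_i)+fw_i(x)\ge1/n.\tag{2}$$

Treat all goods as divisible for a moment, and take a market equilibrium with unit budgets [Eisenberg and Gale, 1959]. It consists of prices $p(g)>0$ with $p(G)=n$, an allocation $x^*$ in which each bundle costs $1$, and numbers $U_i>0$. These satisfy $v_i(g)/U_i\le p(g)$, with equality whenever $x^*_{ig}>0$. Summing over $g$ gives $U_i\ge1$. Define
$$\gamma_i=1-1/U_i\in[0,1),\qquad a_i=(1-\gamma_i)v_i.$$
Then $a_i\le p$ and $p(G)-a_i(G)=\gamma_in$.

Next, split each good $g$ with $p(g)>2\mu$ into equal parts of price at most $2\mu$. Treat the parts as separate goods, divisible for the same agents as $g$. If $g\in M_i$, reset $a_i$ to zero on these parts. In that case $a_i(g)\le\mu<p(g)/2$, so $x^*_{ig}=0$, and the reset at most doubles the difference $p(g)-a_i(g)$.

From now on $G$ denotes the new set of goods. We have
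$$0\le a_i(g)\le p(g)\le2\mu,\qquad p(G)-a_i(G)\le2\gamma_in,\qquad a_i(D_i)=(1-\gamma_i)(1-\alpha_i)n.\tag{3}$$
An allocation $x$ of the new goods yields an allocation of the original goods with $(1-\gamma_i)v_i(x_i)\ge a_i(x_i)$.

Consider the polytope of allocations in which every bundle costs $1$ and each agent $i$ receives only goods with $a_i(g)=p(g)$. It contains $x^*$, and we replace $x^*$ by one of its vertices. A vertex has at most $|G|+n$ positive entries, so at most $n$ goods are shared in $x^*$.

We now identify the goods that can be used for transfers. If $L\gamma_i\ge1$, let $E_i=F_i=G$. Otherwise let
$$\Lambda_i=\{g:a_i(g)\ge(1-L\gamma_i)p(g)\},$$
$$E_i=\Lambda_i\cap D_i,\qquad F_i=E_i\cup\{g\in\Lambda_i:a_i(g)\le\omega_i\}.$$

**Claim 4.4.** For every agent $i$, we have $p(E_i)\ge(1-\alpha_i-\frac\varepsilon4)n$ and $p(G\setminus F_i)\le1+\frac{\varepsilon n}3$.

*Proof.* We may assume $L\gamma_i<1$. Every $g\notin\Lambda_i$ satisfies $p(g)-a_i(g)>L\gamma_ip(g)$. By (3), $p(G\setminus\Lambda_i)\le2n/L$; if $\gamma_i=0$, this set is empty. Also $p(D_i)\ge a_i(D_i)\ge(1-\alpha_i-1/L)n$. The first bound follows.

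The set $Z=\{g\in M_i:a_i(g)>\omega_i\}$ has $a_i(Z)<1$, so $p(Z)\le1+2n/L$ by (3). Since $G\setminus F_i\subseteq Z\cup(G\setminus\Lambda_i)$, the second bound follows. $\square$

We use two kinds of edges between distinct agents $i$ and $j$.

- A *two-sided edge* $\{i,j\}$ has the *pool* $E_i\cap E_j$.
- A *one-sided edge* from $i$ to $j$ has the *pool* $E_i\cap F_j$.

An edge is *available* if its pool has price at least $\frac{\varepsilon n}{3t}$. If $1-\alpha_i\ge\frac1n+\varepsilon$, Claim 4.4 gives $p(E_i\cap F_j)\ge\frac5{12}\varepsilon n$ for all $j$. Thus
$$1-\alpha_i\ge\tfrac1n+\varepsilon\quad\Longrightarrow\quad\text{every one-sided edge from $i$ is available.}\tag{4}$$

### 4.2 Allocating along a Tree

We first give a rounding lemma that controls partial sums of the errors.

**Lemma 4.5.** Let $y$ be a fractional allocation of $G'\subseteq G$. There is an allocation $\hat y$ of $G'$ into whole goods such that the errors $z_i=\sum_{g\in G'}a_i(g)(\hat y_{ig}-y_{ig})$ satisfy
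$$\sum_{i\in N}z_i\ge0\qquad\text{and}\qquad\Big|\sum_{i\le k}z_i\Big|\le4\mu\lambda\quad\text{for all }k.$$

*Proof.* Call a variable $y_{ig}$ *floating* if it lies in $(0,1)$. Suppose we freeze the other variables, require $c$ linear forms to keep their current values, and move to a vertex of the resulting polytope of allocations. At a vertex, the number of floating variables is at most $c$ plus the number of goods that have one. Each such good has at least two. Hence at most $2c$ variables remain floating.

First preserve the $n$ forms $\sum_ga_i(g)y_{ig}$. This creates no error and leaves at most $2n$ floating variables.

While there are $K\ge5$ floating variables, list them in increasing order of the agent. Cut the list into $\lceil K/4\rceil$ consecutive blocks of at most four variables, and preserve the sum of $a_i(g)y_{ig}$ over each block. At most $2\lceil K/4\rceil\le(K+3)/2$ variables remain floating. So $K-3$ is at least halved, and there are at most $\lceil\log_2n\rceil$ phases.

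In one phase, the variables of agents $1,\dots,k$ consist of whole blocks and part of at most one further block. Either this part or the rest of its block has at most two variables. Since $a_i(g)\le2\mu$, the $k$-th partial sum changes by at most $4\mu$.

At the end, at most two goods are still shared. Give each to an agent with the largest value $a_i(g)$. The total value does not decrease, and each partial sum changes by at most $4\mu$. $\square$

The next lemma is the main step. A one-sided edge to $j$ costs at most $\omega_j$, a two-sided edge costs nothing, and the total cost can be spread over the agents.

**Lemma 4.6.** Consider a spanning tree on $N$ that consists of available edges, has maximum degree at most $t+1$, and has at most $t$ one-sided edges. Let $\ell_i$ be $\omega_i$ times the number of its one-sided edges that point to $i$. If $\eta_1,\dots,\eta_n\in[0,\mu]$ and $\sum_i\eta_i\ge\sum_i\ell_i$, then some allocation satisfies $v_i(x_i)\ge1-\eta_i$ for all $i$.

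*Proof.* By decreasing the $\eta_i$, we may assume that $\sum_i\eta_i=\sum_i\ell_i\le t\mu$. Root the tree and number the agents in preorder, so that every subtree is an interval of agents.

*Step 1: reserving goods.* For each tree edge $e$ we choose a subset $R_e$ of its pool with $2B\le p(R_e)\le3B$. These sets will be disjoint and contain no good that is shared in $x^*$. Let $R$ be their union, and let $\rho_i$ be the price of the goods of $R$ that agent $i$ owns in $x^*$. We also require $\rho_i\le\frac1{16}$.

Add goods to each $R_e$ one at a time until its price reaches $2B$. Avoid goods that are already reserved, goods that are shared in $x^*$, and goods whose owner currently has $\rho_i>\frac1{32}$. At all times $p(R)\le3nB$, so there are at most $96nB$ such owners. The avoided goods therefore cost at most
$$3nB+2\mu n+96nB\le100nB<\frac{\varepsilon n}{3t}.$$
Thus the pool always contains another admissible good. The process maintains $\rho_i\le\frac1{32}+2\mu\le\frac1{16}$.

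Let $b_i=\frac12\sum_{e\ni i}p(R_e)$. The degree bound gives $b_i\le3tB=\frac{3\varepsilon}{400}$. In particular, $b_i\le\frac1{16}$ and $2Lb_i\le\frac14$.

*Step 2: allocating the other goods.* Let $G'=G\setminus R$, so that $p(G')\ge n/2$. Put
$$\theta_i=\tfrac1{16}+\tfrac{15}{16}\rho_i-b_i\in\big[0,\tfrac18\big],\qquad y_{ig}=\tfrac{15}{16}x^*_{ig}+\frac{\theta_i}{p(G')}\quad(g\in G').$$
Since $\sum_i\rho_i=\sum_ib_i=p(R)$, we have $\sum_i\theta_i=p(G')/16$. So $y$ is a fractional allocation of $G'$.

The bundle $y_i$ costs $\frac{15}{16}(1-\rho_i)+\theta_i=1-b_i$. On the support of $x_i^*$ we have $a_i=p$. Hence (3) gives
$$\sum_{g\in G'}a_i(g)y_{ig}\ge1-b_i-\frac{\theta_i}{p(G')}\,2\gamma_in\ge1-b_i-\frac{\gamma_i}2.$$
Round $y$ by Lemma 4.5. Agent $i$ receives whole goods whose $a_i$-value is at least
$$1-b_i-\gamma_i/2+z_i.\tag{5}$$

*Step 3: repairing the errors.* For each agent $i$ other than the root, put $d_i=\ell_i-\eta_i-z_i$. Define $d_i$ at the root so that $\sum_id_i=0$. Because $\sum_iz_i\ge0$, every agent, including the root, satisfies
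$$d_i\ge\ell_i-\eta_i-z_i.\tag{6}$$

Let $S$ be the subtree below an edge $e$, and write $d(S)=\sum_{i\in S}d_i$. Since $S$ is an interval that omits the root,
$$|d(S)|\le t\mu+8\mu\lambda=B\le p(R_e)/2.$$
Place the goods of $R_e$ on a line and cut the line once. The lower endpoint of $e$ receives a part of price $p(R_e)/2+d(S)$, and the upper endpoint receives the rest. Over all her edges, agent $i$ receives pieces of total price $b_i+d_i$, which lies in $[0,2b_i]$.

We claim that her $a_i$-utility from these pieces is at least
$$(1-L\gamma_i)(b_i+d_i)-\ell_i.\tag{7}$$
If $L\gamma_i\ge1$, this quantity is at most zero. Otherwise all her pieces come from $\Lambda_i$, so they would be worth at least $(1-L\gamma_i)(b_i+d_i)$ if she could divide every good. At most one good is cut on each edge. It can belong to $M_i$ only if the edge is one-sided and points to $i$, and then its $a_i$-value is at most $\omega_i$. This proves the claim.

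As $2Lb_i\le\frac14$, the quantity (7) is at least $b_i+d_i-\ell_i-\gamma_i/4$. Adding (5) and using (6), we get
$$(1-\gamma_i)v_i(x_i)\ge1-\eta_i-\tfrac34\gamma_i\ge(1-\gamma_i)(1-\eta_i),$$
where the last inequality uses $\eta_i\le\frac14$. Dividing by $1-\gamma_i>0$ proves the lemma. $\square$

### 4.3 Choosing the Tree

Both proofs use the following consequence of inclusion–exclusion. For every $I\subseteq N$,
$$\sum_{i,j\in I,\ i<j}p(E_i\cap E_j)\ge\sum_{i\in I}p(E_i)-n.\tag{8}$$

*Proof of Theorem 4.1.* By Claim 4.4, $p(E_i)\ge(\frac1{t+1}+\frac{3\varepsilon}4)n$ for all $i$. By (8), any $t+1$ agents therefore include a pair with $p(E_i\cap E_j)\ge\frac{3\varepsilon n}{2t}$. The two-sided edge between this pair is available.

Cover $N$ by as few vertex-disjoint paths of available two-sided edges as possible, allowing single vertices. There are at most $t$ paths. Otherwise, among endpoints of $t+1$ different paths, two would be adjacent and their paths could be joined.

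Let $r$ minimize $\omega_r$. From one endpoint of each path that does not contain $r$, add a one-sided edge to $r$. These edges are available by (4), because $t+1\le n$. We obtain a spanning tree of maximum degree at most $t+1$, with at most $t-1$ one-sided edges and $\sum_i\ell_i\le(t-1)\omega_r$.

Apply Lemma 4.6 with $\eta_i=\frac{t-1}n\omega_r$ for all $i$. This gives $v_i(x_i)\ge1-\frac{t-1}n\omega_i$. These lower bounds do not depend on the allocation, so some PO allocation meets them. It is PROP$\frac{t-1}n$ by (2). $\square$

*Proof of Theorem 4.2.* Take $t=n$, $\varepsilon=1-\frac1C-\frac1n>0$ and $\delta=\delta(n,n,\varepsilon)$. Call agent $i$ *flexible* if $\alpha_i\le1/C$. By (4), all one-sided edges from flexible agents are available. If no agent is flexible, Lemma 2.4 already gives a PROP$C\alpha$ allocation.

Otherwise, let $r$ minimize $\omega_r$ among the flexible agents. Suppose that the graph of available two-sided edges on the flexible agents has $c$ components. Take a spanning tree of each component. Add a one-sided edge to $r$ from one agent in each component that does not contain $r$. Finally, add a one-sided edge from $r$ to each agent who is not flexible. The result is a spanning tree as required in Lemma 4.6.

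Let $I$ contain one agent from each component. Distinct $i,j\in I$ have $p(E_i\cap E_j)<\varepsilon/3$. If $c\ge2$, then (8) and Claim 4.4 give
$$\sum_{i\in I}\alpha_i\ge c-1-\frac{c\varepsilon}4-\binom c2\frac\varepsilon{3n}\ge c-1-\frac{c\varepsilon}2\ge(c-1)(1-\varepsilon)\ge\frac{c-1}C.$$
The bound $\sum_{i\in I}\alpha_i\ge(c-1)/C$ also holds when $c=1$.

Put $\eta_i=C\alpha_i\omega_r$ for the flexible agents and $\eta_i=\omega_i$ for the others. Then $\eta_i\le\mu$ for all $i$, and $\sum_i\eta_i\ge\sum_i\ell_i$. Moreover, $\eta_i\le C\alpha_i\omega_i$ for all $i$. Lemma 4.6 and (2) complete the proof. $\square$

## 5 Conclusion

The indivisibility ratio controls the distance from proportionality even when agents disagree on what can be divided. A constant multiple of it always suffices. For small indivisible goods, the optimal fraction is a step function of the largest ratio, and its first step is at one half.

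The main question left open is whether PROP$\alpha$ itself can always be achieved for $n\ge3$. We have also not determined $f_n$ at its jumps, nor whether the factor $\log n$ in Theorem 4.1 is needed. Finally, it would be interesting to know whether one half is also the threshold for envy-free, non-wasteful allocations of small goods.
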